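# The asymmetric bottleneck traveling salesman problem: Hardness of approximation below three

Claude

*Autonomous unpublished manuscript*

**Keywords:** Traveling salesman problem; Bottleneck problems; Hardness of approximation; Powers of digraphs; Complexity

**Abstract.** We study how well the asymmetric bottleneck traveling salesman problem can be approximated under the triangle inequality. Unless P=NP, no polynomial time algorithm has a performance ratio smaller than 3, even if every cost is 1, 2 or 3. The previous bound was 2, which is the exact threshold for the symmetric problem. Under the $\tau$-triangle inequality, for any fixed $\tau>1/2$, our bound is $\tau+2\tau^2$, whereas the symmetric problem admits the ratio $2\tau$. Both bounds follow from one theorem: it is NP-hard to distinguish Hamiltonian digraphs from digraphs whose square is not Hamiltonian.

## 1. Introduction

Let $C=(c_{ij})$ be a matrix of nonnegative costs on the arcs of a complete digraph with $n$ nodes, and let $\Pi$ be the set of its Hamiltonian cycles. The *bottleneck traveling salesman problem* (BTSP) asks for a cycle attaining

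$$\mathrm{OPT}(C)=\min_{H\in\Pi}\ \max\{c_{ij}:(i,j)\in H\}. \tag{1}$$

The symmetric version requires $c_{ij}=c_{ji}$, and the asymmetric version does not. The matrix satisfies the *$\tau$-triangle inequality* if $c_{ij}\le\tau(c_{ik}+c_{kj})$ for all distinct $i,j,k$. The case $\tau=1$ is the usual triangle inequality.

The approximability of the symmetric version was settled in the 1980s. Under the triangle inequality, Fleischner's theorem on squares of biconnected graphs [6] leads to a 2-approximation algorithm, and no smaller ratio is possible unless P=NP [7,14]. Under the $\tau$-triangle inequality the same method has ratio $2\tau$ [8]. A survey of approximation results for this and related problems is given in [17].

For the asymmetric version, LaRusic and Punnen [10] obtained the ratio $\lceil n/2\rceil$ under the triangle inequality. They find a Hamiltonian cycle in a power of a bottleneck strongly connected subgraph, using a theorem of Schaar and Wojda [18] (see [4] for more recent work on Hamiltonian powers of digraphs). They extended the guarantee to the $\tau$-triangle inequality and developed several polynomial time lower bounds on (1). In view of the symmetric 2-approximation, they asked whether a constant ratio is possible. An, Kleinberg and Shmoys [1] obtained the ratio $O(\log n/\log\log n)$. Their guarantee is proportional to the thinness of a spanning tree, so the construction of thin trees in the recent preprint [12] makes it an unspecified constant. On the negative side, the best bound known to us is the factor 2 inherited from the symmetric problem. This leaves open whether asymmetry makes approximation any harder.

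In this paper we show that it does. Unless P=NP, no polynomial time algorithm for the asymmetric BTSP has a ratio below 3 under the triangle inequality, or below $\tau+2\tau^2$ under the $\tau$-triangle inequality with $\tau>1/2$. As $\tau+2\tau^2>2\tau$, the two versions are separated for every such $\tau$. The same limits apply to the worst-case accuracy of every polynomial time lower bound.

The proof is a reduction from label cover, and several of its ingredients are familiar. Forced edges that may be traversed in either direction appear in hardness proofs for the min-sum problem [9,13]. In particular, Karpinski, Lampis and Schmied [9] encode truth values by the direction of traversal. Decoding short lists of labels is standard since [5,11], and Lemma 9 is a first moment argument of the kind used for expanders [15]. The difficulty in our setting is that a solution may pass through every part of the instance twice at no cost, so a local inconsistency cannot simply be charged for. We construct instances in which one inconsistency forces the solution to use nearly all of this spare capacity, which in turn limits the other inconsistencies.

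Section 2 states the results. Section 3 replaces Hamiltonian cycles in the square of a digraph by integer flows. Section 4 develops the gadgets, and Section 5 gives the reduction. Section 6 contains some closing remarks.

The *square* $G^2$ of a digraph $G$ has an arc $(u,v)$, $u\ne v$, whenever $G$ has a path from $u$ to $v$ with at most two arcs. Paths, walks and cycles are directed. We write $[N]=\{1,\dots,N\}$.

## 2. Limits of approximation algorithms

The following theorem is proved in Sections 3–5.

**Theorem 1.** *Given a digraph $G$ with all in-degrees and out-degrees at most 4, it is NP-hard to distinguish between the cases*

(a) *$G$ is Hamiltonian;*

(b) *$G^2$ is not Hamiltonian.*

We first derive its consequences for the BTSP.

**Theorem 2.** *Fix $\tau>1/2$ and $1\le\epsilon<\tau+2\tau^2$. Unless P=NP, there is no polynomial time $\epsilon$-approximation algorithm for the asymmetric BTSP on matrices satisfying the $\tau$-triangle inequality. For $\tau=1$ this excludes every ratio below 3, even if all costs lie in $\{1,2,3\}$.*

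**Proof.** If $\tau$ is irrational, replace it by a slightly smaller rational number for which the hypotheses still hold. This only shrinks the class of matrices. Given $G$, define for $i\neq j$

$$c_{ij}=\begin{cases}1&\text{if $(i,j)$ is an arc of $G$,}\\ 2\tau&\text{if $(i,j)$ is an arc of $G^2$ but not of $G$,}\\ \tau+2\tau^2&\text{otherwise.}\end{cases}\tag{2}$$

Note that $1<2\tau<\tau+2\tau^2$. If $c_{ij}\le2\tau$, then $c_{ij}\le\tau(c_{ik}+c_{kj})$ because all costs are at least 1. Otherwise $(i,k)$ and $(k,j)$ are not both arcs of $G$, so $\tau(c_{ik}+c_{kj})\ge\tau(1+2\tau)=c_{ij}$. Hence $C$ satisfies the $\tau$-triangle inequality.

In case (a) of Theorem 1 we have $\mathrm{OPT}(C)=1$, and in case (b) we have $\mathrm{OPT}(C)=\tau+2\tau^2$. An $\epsilon$-approximation algorithm would distinguish these cases. □

For costs in $\{1,2,3\}$ the bound is exact, since an arbitrary Hamiltonian cycle is a 3-approximation.

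**Corollary 3.** *Let $\tau$ and $\epsilon$ be as in Theorem 2. Unless P=NP, no polynomial time computable function $L$ satisfies $L(C)\le\mathrm{OPT}(C)\le\epsilon L(C)$ for all matrices $C$ with the $\tau$-triangle inequality.*

**Proof.** On the matrices (2) we would have $L(C)\le1$ in case (a) and $L(C)>1$ in case (b). □

The corollary covers the lower bounds of [10], any fixed number of rounds of the strengthening scheme proposed there, and any linear programming bound computable in polynomial time.

## 3. A flow relaxation for squares of digraphs

A *mixed graph* consists of nodes, arcs, and undirected edges called *links*. We require that no two links share a node. A *2-flow* orients every link, and assigns a positive integer to every link and a nonnegative integer to every arc, so that at each node

$$\text{inflow}=\text{outflow}\in\{1,2\}.$$

If the inflow is 1 at every node, the 2-flow is a collection of disjoint cycles that contains all nodes and all links. If there is just one cycle, we call it a *tour* of the mixed graph.

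**Lemma 4.** *From a mixed graph $M$ one can construct in polynomial time a digraph $G$ such that*

(a) *if $M$ has a tour, then $G$ is Hamiltonian;*

(b) *if $G^2$ is Hamiltonian, then $M$ has a 2-flow.*

**Proof.** Replace each link $\{x,y\}$ by a chain $x=z_0,z_1,\dots,z_7,z_8=y$ with seven new nodes and with arcs in both directions between consecutive nodes. Call the resulting digraph $D$. Next, replace each node $v$ of $D$ by a path $P_v$. This path has two nodes if $v$ is the node $z_2$ or $z_6$ of a chain, and three nodes otherwise. An arc $(u,v)$ of $D$ becomes an arc from the last node of $P_u$ to the first node of $P_v$. This defines $G$. A tour of $M$ extends to a Hamiltonian cycle of $D$, and then of $G$, which proves (a).

For (b), expand each arc of a Hamiltonian cycle of $G^2$ into a path of at most two arcs of $G$. We obtain a closed walk $Q$ in $G$. Call the positions of $Q$ that come from the Hamiltonian cycle *stops*. Every node occurs exactly once as a stop, and of any two consecutive positions at least one is a stop.

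The walk $Q$ consists of complete passages through the paths $P_v$. It therefore projects to a closed walk $Q'$ that visits every node of $D$. Each passage through $P_v$ stops at one of the first two nodes of $P_v$, so $Q'$ visits $v$ at most twice.

Consider one chain. Let $f_j$ and $r_j$ be the numbers of times $Q'$ uses $(z_j,z_{j+1})$ and $(z_{j+1},z_j)$. By conservation, $f_j-r_j$ does not depend on $j$. If this difference is nonzero for every chain, we use it as the net flow on the corresponding link. Together with the multiplicities of the arcs of $M$ in $Q'$, this gives a 2-flow.

Suppose then that $f_j=r_j$ on some chain. The walk $Q'$ reaches $z_4$ from one end of the chain. By symmetry we may assume that it has a subwalk from $z_0$ to $z_4$ with all interior nodes in $\{z_1,z_2,z_3\}$. Thus $f_j=r_j\ge1$ for $0\le j\le3$. For $j=1,2,3$, the number of visits to $z_j$ is $f_{j-1}+r_j\le2$. Hence $f_j=r_j=1$ for $0\le j\le3$.

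The subwalk cannot repeat an arc, so it is $z_0z_1z_2z_3z_4$. The other visits to $z_1,z_2,z_3$ use the reverse arcs, and so form the subwalk $z_4z_3z_2z_1z_0$. Write $P_{z_1}=a_1a_2a_3$, $P_{z_2}=b_1b_2$ and $P_{z_3}=d_1d_2d_3$. All occurrences of these eight nodes in $Q$ lie in the two subwalks

$$Q_1=a_1a_2a_3\,b_1b_2\,d_1d_2d_3,\qquad Q_2=d_1d_2d_3\,b_1b_2\,a_1a_2a_3.$$

Give a node color $k$ if its stop is in $Q_k$. Two consecutive nodes of the same path $P_{z_j}$ are consecutive in both subwalks, so they have different colors. In particular, $a_1$ and $a_3$ have the same color, as do $d_1$ and $d_3$.

If $b_1,b_2$ have colors 1, 2, then $Q_1$ must stop at $d_1$ and $Q_2$ must stop at $d_3$. If they have colors 2, 1, then $Q_1$ must stop at $a_3$ and $Q_2$ must stop at $a_1$. Both cases are contradictory. □

It remains to show that it is NP-hard to distinguish mixed graphs that have a tour from mixed graphs that have no 2-flow.

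## 4. Gadgets for the reduction

Our mixed graphs are *circuits*, drawn from left to right. A *segment* consists of two nodes, its left end and its right end. In a *wire* the ends are joined by a link. In a *carrier* they are joined by an arc from left to right.

We start with a set of segments and apply *gates* one at a time. A gate takes some current segments as inputs and produces new segments as outputs, which become current in their place. Its *ports* are the right ends of its inputs and the left ends of its outputs. A gate adds arcs, and possibly internal nodes and links between internal nodes. It never adds an arc entering the port of an input carrier or leaving the port of an output carrier. If the inputs and outputs have the same types, each output inherits the name of the corresponding input.

The segments that are current at a given moment form a *cross-section*. The circuit is closed by *return arcs*, which match the right ends of the final segments to the left ends of the initial segments.

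In a 2-flow, the *flux* of a segment is its net flow from left to right. A carrier has flux 1 or 2, and a wire has flux in $\{-2,-1,1,2\}$. Every gate preserves total flux. A wire is *active* if its flux is positive. A pair of wires is *mixed* if exactly one of them is active. In Lemmas 5–7, 10 and 11, an arbitrary 2-flow of the circuit is given.

### 4.1. Junctions

A *junction* is a gate with four ports, no internal nodes, and all permitted arcs between distinct ports. We use three kinds.

- A *switch* has two input carriers and two output carriers.
- A *merge* has two wires and a carrier as inputs, and one wire as output.
- A *split* has one wire as input, and two wires and a carrier as outputs.

**Lemma 5.** *Merges and splits preserve the number of active wires.*

**Proof.** In both cases $y=x_1+x_2+\lambda$, where $y$ is the flux of the single wire, $x_1,x_2$ are the fluxes of the other two wires, and $\lambda\in\{1,2\}$ is the flux of the carrier. If $x_1,x_2>0$, then $y\ge3$, which is impossible. If exactly one is positive, then $y\ge1-2+1=0$. If neither is positive, then $y\le-1-1+2=0$. The result follows because $y\ne0$. □

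### 4.2. Mixers

A *mixer* has two input wires with ports $\ell_1,\ell_2$ and two output wires with ports $r_1,r_2$. Its arcs form the cycle $\ell_1\to r_1\to\ell_2\to r_2\to\ell_1$.

**Lemma 6.** *At a mixer, either all four wires have flux of the same sign, or the inputs have fluxes $\{1,-1\}$ and the outputs have fluxes $\{1,-1\}$.*

**Proof.** Let $\alpha_1,\beta_1,\alpha_2,\beta_2$ be the flows on the four arcs, in the order listed. The input fluxes are $\alpha_1-\beta_2$ and $\alpha_2-\beta_1$. The output fluxes are $\alpha_1-\beta_1$ and $\alpha_2-\beta_2$. None is zero, so $\{\alpha_1,\alpha_2\}$ and $\{\beta_1,\beta_2\}$ are disjoint subsets of $\{0,1,2\}$. Either one set lies entirely above the other, or the two sets are $\{1\}$ and $\{0,2\}$. These possibilities give the two alternatives. □

### 4.3. Probes

A *ladder* has two wires and one carrier on each side. It consists of the paths

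$$i\to p_1\to p_2\to p_3\to o,\qquad i\to q_1\to q_2\to q_3\to o$$

and the link $\{p_2,q_2\}$. The input carrier has port $i$ and the output carrier has port $o$. The first and second input wires have ports $p_1$ and $p_3$. The first and second output wires have ports $q_1$ and $q_3$.

A *probe* acts on two wires and one carrier. It consists of a mixer on the wires, two successive ladders on the wires and the carrier, and another mixer on the wires. The first output wire of the first ladder is the first input wire of the second. We regard a probe as one gate, so the segments between its four parts are internal to it.

**Lemma 7.** *A probe preserves the number of active wires. If its input wires are mixed, then its input and output carriers both have flux 2.*

**Proof.** By Lemma 6, the sum of the two fluxes on either side of a mixer is at least 2, equal to 0, or at most $-2$, according as two, one or none of the wires are active. The sums at the two mixers of a probe differ by at most 1, since the difference is made up by the carrier. This proves the first assertion.

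If the wires are mixed, both sums are 0, so the input and output carriers have equal flux. Suppose that this flux is 1. Then the total flux through each ladder is 1.

Consider either ladder. Let $g_0,\dots,g_3$ be the flows on the arcs of the path through $p_1$, in order, and let $h_0,\dots,h_3$ be those on the path through $q_1$. Let $x_1,x_2,\lambda$ be the input fluxes and $y_1,y_2,\mu$ the output fluxes. Conservation, together with the nonzero flow on $\{p_2,q_2\}$, gives

$$\begin{gathered}
\lambda=g_0+h_0,\qquad x_1=g_1-g_0,\qquad y_1=h_0-h_1,\\
\mu=g_3+h_3,\qquad x_2=g_3-g_2,\qquad y_2=h_2-h_3,\\
g_1+h_1=g_2+h_2,\qquad g_1\ne g_2,\qquad h_1\ne h_2.
\end{gathered}\tag{3}$$

In the first ladder, $\lambda=1$ and $\{x_1,x_2\}=\{1,-1\}$. Suppose that $y_1>0$. Then $h_0=1$ and $h_1=g_0=0$. Hence $x_1=g_1\ge0$, which forces $g_1=1$ and $x_2=-1$. Now $g_2+h_2=1$ and $h_2\ne0$, so $g_2=0$. This gives $x_2=g_3\ge0$, a contradiction. Thus $y_1<0$ in the first ladder.

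In the second ladder, $\mu=1$ and $\{y_1,y_2\}=\{1,-1\}$. Suppose that $x_2>0$. Then $g_3=1$ and $g_2=h_3=0$. Hence $y_2=h_2\ge0$, which forces $h_2=1$ and $y_1=-1$. Now $g_1+h_1=1$ and $g_1\ne0$, so $h_1=0$. This gives $y_1=h_0\ge0$, a contradiction. Thus $x_2<0$ in the second ladder.

Both wires between the ladders therefore have negative flux. The total flux there is at most $-1-1+2=0$, although it equals 1. This contradiction proves the second assertion. □

The next lemma will be used to construct tours.

**Lemma 8.** *Give all input and output wires of a mixer or a probe the same flux, either $1$ or $-1$, and give its carriers flux 1. These values extend to a flow inside the gate that uses every link, has inflow and outflow 1 at every node, and has no cycle contained in the gate.*

**Proof.** For flux $1$, use the arcs $\ell_1r_1$ and $\ell_2r_2$ in each mixer, and the paths $iq_1$, $p_1p_2q_2q_3$ and $p_3o$ in each ladder. Each of these leads from an input port to an output port, so there is no cycle.

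For flux $-1$, use $r_1\ell_2$ and $r_2\ell_1$ in each mixer, and $ip_1$, $q_1q_2p_2p_3$ and $q_3o$ in each ladder. All wires now run from right to left, so a cycle inside a probe would have to use the carrier between the ladders. From that carrier the flow follows $ip_1$ in the second ladder, returns along the first wire, and follows $q_1q_2p_2p_3$ in the first ladder. It then leaves the probe through the first mixer. □

### 4.4. Shufflers

Put $\delta=2^{-134}$. Let $N$ be even, and let $F_1,\dots,F_{64}$ be perfect matchings on $[N]$. A *run* is a sequence $S_1,\dots,S_{64}$ of subsets of $[N]$ in which $S_{j+1}$ arises from $S_j$ by interchanging the two elements of some pairs of $F_j$. All sets in a run have the same cardinality, called the *size* of the run.

**Lemma 9.** *For every even $N$, the matchings can be chosen so that each run of size $s$, with $1\le s\le\delta N$, has a set $S_j$ containing fewer than $s/32$ pairs of $F_j$.*

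**Proof.** Choose the matchings independently and uniformly at random. Fix a set $S$ of size $s\le\delta N$. Expose a random matching by repeatedly revealing the partner of the least unmatched element of $S$. There are at most $s$ steps. In each step at least $N/2$ partners are available, so the conditional probability that the partner lies in $S$ is at most $2s/N$. The probability that $S$ contains at least $s/32$ pairs is therefore at most $2^s(2s/N)^{s/32}$.

There are at most $(eN/s)^s$ choices for $S_1$. Given $S_j$ and $F_j$, there are at most $2^s$ choices for $S_{j+1}$. Exposing the matchings in order, we find that the expected number of runs of size $s$ violating the conclusion is at most

$$\left(\frac{eN}{s}\right)^s\left(4^s\left(\frac{2s}{N}\right)^{s/32}\right)^{64}=\left(4e\cdot4^{64}\,\frac sN\right)^s\le4^{-s}.$$

The sum over $s\ge1$ is less than 1, so a suitable choice exists. □

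A *shuffler* on $N$ wires consists of 64 layers of mixers. Layer $j$ has one mixer for each pair of the matching $F_j$ given by Lemma 9.

**Lemma 10.** *Suppose that $t$ output wires of a shuffler are active and $s$ have flux greater than $-2$. If $t\le\delta N/16$, then $s\ge16t$.*

**Proof.** The assertion is immediate if $s=0$ or $s>\delta N$, so assume otherwise. By Lemma 6 and conservation of flux, a mixer preserves both the number of active wires and the number of wires with flux greater than $-2$. Let $S_j$ be the set of wires entering layer $j$ with flux greater than $-2$. These sets form a run of size $s$.

Again by Lemma 6, every active wire entering layer $j$ belongs to a pair of $F_j$ contained in $S_j$. So each $S_j$ contains at least $t/2$ pairs of $F_j$, and Lemma 9 gives $t/2<s/32$. □

### 4.5. Checkers

A *checker* acts on a set of wires, a nonempty set of *ordinary* carriers, and one *master* carrier. The wires are partitioned into *classes* of the same even size $N$. A *sweep* applies a switch to the master and each ordinary carrier in turn. Sweeps serve only to join cycles when we construct a tour. The checker is built as follows.

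- Step 1: Apply a shuffler to each class.
- Step 2: Apply a sweep.
- Step 3: Process the classes one after another. Within a class, for $j=1,\dots,N-1$, *test* wires $j$ and $j+1$ by passing them through one probe with each ordinary carrier. Apply a sweep after each complete test.

By Lemmas 6 and 7, the number $t(K)$ of active wires in a class $K$ is constant throughout the checker. Call $K$ *light* if $t(K)\le\delta N/16$, and *heavy* otherwise.

**Lemma 11.** *Suppose that a checker receives $w$ wires, of which exactly $m\ge N$ are active, and $w-m\ge1$ ordinary carriers. Suppose also that its total input flux, including the master, is at most $2m+2$. Then*

$$\sum_{K\text{ light}}t(K)\le m/4.$$

**Proof.** A test of a pair that is not mixed changes no signs. Hence, if no test in a class $K$ meets a mixed pair, all wires of $K$ have the same sign. Such a class has $t(K)=0$ if it is light. We may therefore assume that some test meets a mixed pair. Consider the first such test, and let $K^*$ be its class.

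Look at the cross-section immediately after the last probe of this test. By Lemma 7, every ordinary carrier has flux 2 there. The master has flux at least 1. If $x_1,\dots,x_w$ are the fluxes of the wires, then

$$\sum_{k=1}^w(x_k+2)\le(2m+2)-2(w-m)-1+2w=4m+1. \tag{4}$$

Every term is nonnegative, and each of the $m$ active wires contributes at least 3. So at most $m+1$ wires have flux $-1$, and at most $2m+1$ wires have flux greater than $-2$.

The light classes processed before $K^*$ have no active wires. The classes to be processed after $K^*$ have passed through no gate since their shufflers. By Lemma 10, the light ones among them contain at most $(2m+1)/16$ active wires in total. If $K^*$ is light, it contains at most $\delta N/16\le m/16$ more. The sum is at most $(3m+1)/16\le m/4$. □

## 5. A reduction from label cover

An instance of *label cover* consists of a bipartite multigraph $(U,V,E)$, finite alphabets $A$ and $B$, and a map $\pi_e:A\to B$ for each $e\in E$. A labeling assigns an element of $A$ to each node of $U$ and an element of $B$ to each node of $V$. It *satisfies* $e=uv$ if $\pi_e$ maps the label of $u$ to the label of $v$.

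We use the following standard consequence of the PCP theorem [2,3] and the parallel repetition theorem [16]. It is obtained by repeating the clause–variable game for Feige's problem 3SAT-5 [5].

**Theorem 12** ([2,3,5,16]). *For every $\eta>0$ there are alphabets $A,B$ with $|A|,|B|\ge2$ and positive integers $d_U,d_V$ with the following property. Among instances in which all nodes of $U$ have degree $d_U$, all nodes of $V$ have degree $d_V$, and all maps $\pi_e$ are onto, it is NP-hard to distinguish those in which some labeling satisfies every edge from those in which every labeling satisfies fewer than $\eta|E|$ edges.*

Fix $\eta=\delta^2/512$. By duplicating every edge we may assume that $d_U$ and $d_V$ are even. Put $m=|E|$.

### 5.1. The construction

Given such an instance, we build a circuit $M$.

- Step 1: Start with the master carrier and one wire for each $e\in E$.
- Step 2: Using $|A|-1$ splits, turn the wire of $e$ into wires $(e,a)$, $a\in A$. The $m(|A|-1)$ carriers created in this step are the ordinary carriers.
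- Step 3: Apply a checker with $N=d_U$ and classes $K(u,a)=\{(e,a):e\text{ is incident with }u\}$, for $u\in U$ and $a\in A$.
- Step 4: For each $e\in E$ and $b\in B$, use $|\pi_e^{-1}(b)|-1$ merges to combine the wires $(e,a)$ with $\pi_e(a)=b$ into one wire $(e,b)$. Each merge consumes an arbitrary ordinary carrier, and $m(|B|-1)$ ordinary carriers remain.
- Step 5: Apply a checker with $N=d_V$ and classes $K(v,b)=\{(e,b):e\text{ is incident with }v\}$, for $v\in V$ and $b\in B$.
- Step 6: For each $e$, merge the wires $(e,b)$, $b\in B$, into one wire. This consumes the remaining ordinary carriers.
- Step 7: Join each of the $m+1$ final segments to the corresponding initial segment by a return arc.

The alphabets and degrees are constants. Hence $M$ has size $O(m^2)$, and the matchings needed for the shufflers can be found by exhaustive search in constant time. The construction takes deterministic polynomial time.

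### 5.2. Analysis of the reduction

**Lemma 13.** *If some labeling satisfies every edge, then $M$ has a tour.*

**Proof.** Give flow 1 to all carriers and return arcs. For $e=uv$, give flux 1 to the wires named $(e,a)$ when $a$ is the label of $u$, and flux $-1$ otherwise. Treat the wires $(e,b)$ in the same way, using the label of $v$. Each remaining wire in Steps 2, 4 and 6 stands for a set of labels at one endpoint of an edge. Give it flux 1 if this set contains the chosen label, and flux $-1$ otherwise. These values are consistent because every edge is satisfied, and they preserve total flux at every gate.

All wires of a class have the same flux, so Lemma 8 supplies a flow inside each mixer and probe. At a junction, flow arrives along two segments and departs along the other two. Either pairing of arrivals with departures can be realized by two arcs of the junction. Any choice of pairings thus gives disjoint cycles containing all nodes and links. Choose the pairings so that the number of cycles is as small as possible.

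If the two arcs used at a junction belonged to different cycles, changing the pairing would join these cycles. Hence the four segments at any junction lie on one cycle. Consecutive segments of the master meet at switches, so they all lie on one cycle $H$. Every segment of an ordinary carrier has an end at a switch with the master, so it too lies on $H$. Every junction has a carrier, and therefore $H$ contains all segments at all junctions. In particular, it contains the initial segments and the return arcs.

Any other cycle uses only wires, mixers and probes. By Lemma 8 it is not contained in one gate. All wires at a mixer or probe point in the same direction, so this cycle would move from gate to gate always to the right or always to the left. That is impossible. Thus $H$ is a tour. □

**Lemma 14.** *If $M$ has a 2-flow, then some labeling satisfies at least $\eta m$ edges.*

**Proof.** The only arc at the left end of an initial wire is an incoming return arc, so every initial wire is active. Similarly, every final wire is active. By Lemmas 5–7, every cross-section contains exactly $m$ active wires. Its total flux equals that of the $m+1$ initial segments, which is at most $2m+2$. The first checker has $m|A|$ wires and $m|A|-m$ ordinary carriers. The second has $m|B|$ wires and $m|B|-m$ ordinary carriers. Hence Lemma 11 applies to both.

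Define the lists

$$L(u)=\{a\in A:K(u,a)\text{ is heavy}\},\qquad L(v)=\{b\in B:K(v,b)\text{ is heavy}\}.$$

By Lemma 5, for each edge $e$ exactly one wire $(e,a)$ is active on entering the first checker. Therefore $\sum_a t(K(u,a))=d_U$, and so $|L(u)|\le16/\delta$. Likewise, for each $e$ exactly one wire $(e,b)$ is active on leaving the second checker, which gives $|L(v)|\le16/\delta$.

Apply Lemma 5 to the merges of Step 4. It shows that $(e,a)\mapsto(e,\pi_e(a))$ is a bijection from the $m$ active wires leaving the first checker to the $m$ active wires entering the second. By Lemma 11, at most $m/4$ wires in each of these two sets belong to light classes. Consequently there are at least $m/2$ pairs $(e,a)$, with $e=uv$, such that

$$a\in L(u)\quad\text{and}\quad\pi_e(a)\in L(v). \tag{5}$$

Choose the label of each node independently and uniformly from its list, using an arbitrary label if the list is empty. For a pair satisfying (5), the event that $u$ receives $a$ and $v$ receives $\pi_e(a)$ has probability at least $(\delta/16)^2$, and it implies that $e$ is satisfied. Different pairs with the same edge give disjoint events. The expected number of satisfied edges is therefore at least

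$$\frac m2\left(\frac{\delta}{16}\right)^2=\eta m.$$

Some labeling attains at least this expectation. □

**Proof of Theorem 1.** Given an instance from Theorem 12, construct $M$ as above and then $G$ as in Lemma 4. Every node of $M$ has in-degree and out-degree at most 4, even when its link is counted in both directions. So the degrees of $G$ are at most 4.

If all edges can be satisfied, then $G$ is Hamiltonian by Lemmas 13 and 4(a). If every labeling satisfies fewer than $\eta m$ edges, then $M$ has no 2-flow by Lemma 14, and $G^2$ is not Hamiltonian by Lemma 4(b). □

## 6. Conclusions and discussion

We proved that it is NP-hard to distinguish Hamiltonian digraphs from digraphs with a non-Hamiltonian square. Unless P=NP, the guarantees of LaRusic and Punnen [10] therefore cannot be improved to any ratio below 3 under the triangle inequality, or below $\tau+2\tau^2$ under the $\tau$-triangle inequality with $\tau>1/2$. In particular, the symmetric 2-approximation then has no asymmetric counterpart.

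We do not give a matching algorithm for general costs satisfying the triangle inequality, so a gap remains between 3 and the constant obtained from [1,12]. The parity argument in Lemma 4 is specific to squares and gives no information about cubes. A natural next question is whether a Hamiltonian cycle in the cube of a Hamiltonian digraph can be found in polynomial time. Applied to the subgraph of arcs of cost at most each possible threshold, such an algorithm would give a 3-approximation. By Theorem 2, that would be best possible unless P=NP.
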